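\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,microtype}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathsf T}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xcPSD}{\operatorname{xc}_{\mathrm{PSD}}}

\begin{document}
\title[Low-rank vertex factors at and beyond the B\'ezout rate]{Low-rank vertex factors of semidefinite lifts\\ at and beyond the B\'ezout rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Bhardwaj proved that a size-$r$ positive semidefinite slack factorization of a polytope has fewer than $3^{kr}$ vertex factors of rank at most $k$, whatever the ranks of its other vertex factors. We prove lower bounds for the same count. For every fixed $k$ there are factorizations with $2^{kr-o(r)}$ such factors. This is the exact exponential rate for factors that are isolated on the complex low-rank locus. For $k=1$ we exceed that rate and obtain $5^{r/2-o(r)}$ rank-one factors. The optimal base in the rank-one count therefore lies between $\sqrt5$ and $3$, above the base $2$ of Goemans' bound for linear lifts. In all these examples the remaining vertex factors are allowed higher rank.

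The main tool is a completion theorem. It places products of certified solutions of a quadratic system among the vertices of a polytope, and factors the entire slack matrix at an added cost of fifteen rows per parameter, plus a constant.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
A real PSD slack factorization of size $r$ can contain $5^{r/2-o(r)}$
vertex factors of rank one. This is exponentially more than the $2^r$
faces available to a linear lift with $r$ inequalities, and than the
B\'ezout number $2^{r-1}$ for quadrics in $\mathbb P^{r-1}$. For each
fixed $k$, a factorization can contain $2^{kr-o(r)}$ vertex factors of
rank at most $k$. In both statements the other vertex factors may have
any rank. That is the setting of Bhardwaj's rank-sensitive vertex bound
\cite{Bhardwaj}, so the examples limit how far his bound can be improved.

Let $P$ be a polytope with facet slacks $\ell_i$. A \emph{size-$r$
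factorization} of $P$ assigns real positive semidefinite $r\times r$
matrices $A_i$ to the facets and $B_v$ to the vertices so that
$\ell_i(v)=\tr(A_iB_v)$. The least possible $r$ is the least size
$\xcPSD(P)$ of a semidefinite lift of $P$ \cite{GPT}. Let $N_k(r)$ be the
maximum of $|\{v:\rank B_v\le k\}|$ over all polytopes and all their
size-$r$ factorizations. The bound of \cite[Theorem 1.1]{Bhardwaj} gives
\begin{equation}\label{eq:upper}
 N_k(r)\le\frac{3^{rk-\binom k2}-1}{2}\qquad(1\le k\le r).
\end{equation}
The cube shows that $N_1(r)\ge2^{r-1}$ \cite{GRT}. We know of no earlier
published example with a larger base at rank one. Our main result is the
following.

\begin{theorem}\label{thm:main}
As $r\to\infty$,
\[
 N_1(r)\ge5^{\,r/2-o(r)},
\]
and $N_k(r)\ge2^{\,kr-o(r)}$ for every fixed $k\ge1$.
\end{theorem}

\subsection{Consequences}
The linear dependence on $k$ in the exponent of \eqref{eq:upper} is
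necessary. For fixed $k$, that exponent exceeds the true one
asymptotically by a factor of at most $\log_23<1.59$. For $k=1$ the factor
is at most $2\log_53<1.37$. In particular, the bound $2^r$ that Goemans
\cite{Goemans} proved for linear lifts does not extend to rank-one vertex
factors, even with a subexponential correction.

B\'ezout's theorem does give the correct rate for one class of factors.
Let $W$ be the span of all the vertex factors of a factorization. Call a
vertex factor of rank at most $k$ \emph{isolated} if it is an isolated
point of the complex projective locus
\[
 \{[B]\in\mathbb P(W_\C):\rank B\le k\}.
\]
Let $I_k(r)$ be the largest number of isolated factors in a size-$r$
factorization.

\begin{theorem}\label{thm:isolated}
For every fixed $k\ge1$, one has $I_k(r)=2^{\,kr-o(r)}$ as $r\to\infty$.
\end{theorem}

Thus, in a factorization with $5^{r/2-o(r)}$ rank-one vertex factors, all
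but an exponentially small fraction of them lie on positive-dimensional
components of the rank-one locus. The proof of \eqref{eq:upper} is
designed to allow such components. Theorems~\ref{thm:main}
and~\ref{thm:isolated} show that they change the exponential rate.

Since $k$ is arbitrary, Theorem~\ref{thm:main} also rules out a uniform
bound $\xcPSD(P)=\Omega(\log N)$ for polytopes with $N$ vertices. Such a
bound was asked for in \cite[Section 5]{FS} and
\cite[Problem P2]{Bhardwaj}.

\subsection{Proof method and relation to prior work}
We start from a system of quadratic equations in the entries of a Gram
factor, together with a few distinguished functions called parameters. A
solution is a \emph{corner} if the equations fix the parameters to first
order there and a strictly convex Lagrangian certifies it. Corners give
vertices of a spectrahedral shadow. This use of Lagrangians is standard;
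see Cifuentes--Agarwal--Parrilo--Thomas \cite{CAPT} and
Cifuentes--Harris--Sturmfels \cite{CHS}. The $2^{r-1}$ vertices of the
elliptope \cite{LP} are the basic example.

The shadow is usually curved, whereas \eqref{eq:upper} concerns polytopes.
We therefore surround a product of many copies of the shadow by a polytope
that keeps the corners as vertices. The new vertices need factors as well.
We supply them from an exact identity for polygons close to a parabola.
Each polygon needs only twelve rows of its own in this identity, and all
the other rows are shared. Its starting point is a discrete version of the
Wiener spiral, a curve in Hilbert space with orthogonal increments
\cite{vNS}. Savings in the \emph{linear} extension complexity of products
were recently found by Liu \cite{Liu}; we do not use them.

It remains to construct systems with many corners and few parameters. We
link small systems in a chain, in the spirit of deformed products of
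polytopes \cite{AZ}. At rank $k$, each link comes from Strassen's
degeneration of matrix multiplication to independent products
\cite{Strassen}. At rank one we adjoin square roots branched along a
hyperplane arrangement, as in the classical construction of intersections
of quadrics over a polytope \cite{LdM}. It is well known that real counts
can exceed B\'ezout numbers when the complex solution set has positive
dimension; see \cite{BB}. The additional work here is to separate and
certify the branch points using few parameters.

\subsection{Limits and organization}
We do not close the gap between $\sqrt5$ and $3$. Our polytopes have many
vertices besides the counted ones, and our factorizations are not of
minimum size. The results concern the count \eqref{eq:upper}, and make no
claim about factorizations in which \emph{every} vertex factor has rank
one.

Section~\ref{sec:prelim} defines corners and bounds the number of isolated
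factors. Section~\ref{sec:completion} proves the completion theorem.
Section~\ref{sec:applications} constructs the systems and proves both
theorems above. Section~\ref{sec:open} lists open problems and shows that
an argument which ignores the uncounted vertices cannot lower the rank-one
base below $1+\sqrt2$.

\section{Corners and basic bounds}\label{sec:prelim}
Norms and inner products are Euclidean, or Frobenius for matrices.
Padding factors with zeros shows that $N_k(r)$ and $I_k(r)$ are
nondecreasing in $r$.

\begin{proposition}\label{prop:bezout}
For $1\le k\le r$, one has $I_k(r)\le2^{rk-\binom k2-1}$.
\end{proposition}
\begin{proof}
We use the refined B\'ezout inequality: an intersection of projective
varieties has at most as many irreducible components as the product of
their degrees \cite[Example 12.3.1]{Fulton}. The complex symmetric
$r\times r$ matrices of rank at most $k$ form an irreducible projective
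variety $\mathcal D$ of dimension $e=rk-\binom k2-1$. It is the image of
$\mathbb P(\C^{r\times k})$ under the quadratic rational map
$G\mapsto GG^\T$. The intersection of $e$ general hyperplanes meets
$\mathcal D$ in $\deg\mathcal D$ points. Each of these points is the image
of a different component of the intersection of the $e$ pulled-back
quadrics. Hence $\deg\mathcal D\le2^e$, and every linear section of
$\mathcal D$ has at most $2^e$ isolated points. Distinct vertices have
nonproportional slack vectors, so their factors are distinct projective
points.
\end{proof}

\subsection{Quadratic systems and their certificates}
A \emph{$k$-quadratic} is a function on $\R^{n\times k}$ of the form
\[
 Y\longmapsto\tr(Y^\T AY)+\ip CY+\gamma,\qquad A=A^\T.
\]
It is strictly convex exactly when $A\succ0$. The $k$-quadratics are the
linear functions of the rank-$k$ matrix
\[
 B(Y)=\begin{pmatrix}I_k\\ Y\end{pmatrix}
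      \begin{pmatrix}I_k\\ Y\end{pmatrix}^{\!\T},
\]
where $I_k$ is the identity matrix. We call the first $k$ rows the
\emph{anchor rows}. For $k=1$, every polynomial of degree at most two is a
$k$-quadratic.

A \emph{$k$-system} with $n$ rows and $d\ge1$ parameters consists of an
objective $f$, finitely many equations $g=(g_j)$, and parameters
$t=(t_1,\ldots,t_d)$, all of them $k$-quadratics on $\R^{n\times k}$. A
real zero $Y_v$ of $g$ is a \emph{corner} if the following hold.
\begin{enumerate}[label=\textup{(C\arabic*)},leftmargin=3em]
\item Each differential $\dd t_i(Y_v)$ lies in the span of the
differentials $\dd g_j(Y_v)$.
\item For some $c_v\in\R^d$ and some multipliers $\lambda_v$, the
Lagrangian $\mathcal L_v=f-\ip{c_v}t+\ip{\lambda_v}g$ is strictly convex
and has a critical point at $Y_v$.
\end{enumerate}
We do not require $Y_v$ to be an isolated zero.

Fix a finite set $V$ of corners. Write $f_v=f(Y_v)$ and $t_v=t(Y_v)$, and
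let $G_v\in\R^{(k+n+d)\times k}$ consist of $I_k$, then $Y_v$, then the $d$
rows $(t_{v,i},0,\ldots,0)$. A function on $V$ is \emph{certified} if it
has the form $w\mapsto\tr(AG_wG_w^\T)$ with $A\succeq0$. Certified
functions form a convex cone. It contains the nonnegative constants, and
the functions $w\mapsto\|t_w-a\|^2$ for $a\in\R^d$. An invertible linear
change of the parameters preserves both the corners and this cone.

\begin{lemma}\label{lem:certificate}
Each $c_v$ has a compact convex neighborhood $C_v$ such that, for
$c\in C_v$, the function
\begin{equation}\label{eq:certificate}
 w\longmapsto f_w-f_v-\ip c{t_w-t_v}
\end{equation}
is positive for $w\ne v$ and is certified using only the first $k+n$ rows.
The points $t_v$ are distinct.
\end{lemma}
\begin{proof}
By (C1), there is a matrix $S$ for which $t-Sg$ has zero differential at
$Y_v$. For small $e\in\R^d$, the function $\mathcal L_v-\ip e{t-Sg}$ is
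still strictly convex and critical at $Y_v$. Up to an additive constant,
it therefore equals
\[
 \|A^{1/2}(Y-Y_v)\|^2
 =\left\|A^{1/2}\begin{pmatrix}-Y_v&I_n\end{pmatrix}
 \begin{pmatrix}I_k\\Y\end{pmatrix}\right\|^2
\]
for some $A\succ0$. On the zeros of $g$ it equals $f-\ip{c_v+e}t$. This
proves the assertions about \eqref{eq:certificate}. If $t_v=t_w$ with
$v\ne w$, positivity would give both $f_w>f_v$ and $f_v>f_w$.
\end{proof}

\section{Proof of the completion theorem}\label{sec:completion}
This section turns corners into vertex factors of an actual polytope.

\begin{theorem}\label{thm:completion}
Let $V$ be a set of $N$ corners of a $k$-system with $n$ rows and $d$
parameters. There is a constant $C$, depending on the system and on $V$,
with the following property. For every $\nu\ge1$, some polytope of
dimension $d\nu+1$ has a factorization of size
\[
 (n+15d)\,\nu+C
\]
in which at least $N^\nu$ vertex factors have rank at most $k$. If the
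corners in $V$ are isolated among the complex zeros of $g$, these $N^\nu$
factors are isolated.
\end{theorem}

We first construct a flexible family of polygons whose factorizations can
share almost all their rows. We then fit $d$ of these polygons to the
corners, and finally assemble $\nu$ copies.

\subsection{Polygons near a parabola}
A \emph{grid} is a set $\Gamma=\eta\mathbb Z\cap[-1,1]$ with
$0<\eta\le1$. For a function $h$ and consecutive grid points $a$ and
$b=a+\eta$, let $h^a$ be the affine function agreeing with $h$ at $a$ and
$b$. We call it a \emph{chord} of $h$. A polynomial $h$ is \emph{good} for
$\Gamma$ if it is strictly convex on $[-1,1]$ and, for some $m$, there are
$y_\tau\in\R^m$, $u_\tau\in\R^{12}$ and $Z_a\in\R^{m\times12}$ with
\begin{equation}\label{eq:good}
 h(\tau)-h^a(\tau)=\|y_\tau-Z_au_\tau\|^2
 \qquad(\tau,\,a,\,a+\eta\in\Gamma).
\end{equation}
No bound is imposed on $m$. Positive multiples of good polynomials are
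good.

\begin{lemma}\label{lem:parabola}
For every $D\ge2$ there is $\kappa>0$ with the following property. If
$h_0$ has degree at most $D$ and coefficients of absolute value at most
$\kappa^2$, then $h=\tau^2+h_0$ is good for every grid.
\end{lemma}
\begin{proof}
Constants implicit in $O(\cdot)$ depend only on $D$, and a polynomial is
$O(x)$ if its coefficients are. We take $\kappa$ sufficiently small in
terms of $D$. Put $\mu=h''/2$. Then $\mu>1/4$ on $[-1,1]$, so $h$ is
strictly convex there.

Let $u_\tau$ list the values of the twelve functions
\begin{equation}\label{eq:twelve}
 \tau^j\ \ (0\le j\le3),\qquad
 \tau^j\sqrt{\mu-\tfrac14}\ \ (0\le j\le1),\qquad
 \tau^{j+D},\ \ \tau^j\sqrt{1-\tau^{2D}}\ \ (0\le j\le2).
\end{equation}
Call a vector-valued function of $(a,\tau)$ \emph{admissible} if it has
the form $y_\tau-Z_au_\tau$. A concatenation of admissible functions is
admissible. It thus suffices to write $h-h^a$ as a sum of squared norms of
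admissible functions.

\emph{Expanding the slack.}
Put $q=(\tau-a)(\tau-b)$. In divided-difference notation,
$h-h^a=q\,h[a,b,\tau]$. The difference
\[
 h[a,b,\tau]-\mu(\tau)=h_0[a,b,\tau]-h_0''(\tau)/2
\]
is an $O(\kappa^2)$ polynomial in $(a,b,\tau)$ that vanishes when
$a=b=\tau$. Its values at $\tau=a$ and $\tau=b$ are therefore
$O(\kappa^2\eta)$. Dividing it by $q$ with remainder gives
\begin{equation}\label{eq:expand}
 h-h^a=q\mu+q\bigl(\alpha(\tau-a)+\beta(\tau-b)\bigr)+q^2p.
\end{equation}
Here the scalars $\alpha,\beta$ and the polynomial $p$ depend on $a$, all
three are $O(\kappa^2)$, and $\deg p\le D$.

\emph{A path with orthogonal increments.}
Let $\mathbf e_\sigma$, $\sigma\in\Gamma$, be orthonormal vectors, and set
$\mathbf e_\sigma=0$ for $\sigma\notin\Gamma$. Put
\[
 \omega(\tau)=\eta\sum_{\sigma\le\tau}\mathbf e_\sigma,
 \qquad\Delta=\omega-\omega^a.
\]
For integers $j\ge0$,
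\begin{align*}
 \Delta(b+j\eta)&=\eta\,(\mathbf e_{b+\eta}+\cdots+\mathbf e_{b+j\eta}-j\mathbf e_b),\\
 \Delta(a-j\eta)&=\eta\,(j\mathbf e_b-\mathbf e_{a-(j-1)\eta}-\cdots-\mathbf e_a).
\end{align*}
Both vectors have squared norm $\eta^2j(j+1)$. Put
$z=\mathbf e_{b+\eta}-\mathbf e_b$ and $z'=\mathbf e_a-\mathbf e_b$. The
same formulas show that, on $\Gamma$,
\begin{equation}\label{eq:spiral}
 \|\Delta\|^2=q,\qquad q\ip z\Delta=q\,(\tau-a),\qquad
 q\ip{z'}\Delta=q\,(\tau-b).
\end{equation}
Define
\[
 U_1=\sqrt{\mu-\tfrac14}\;\Delta,\qquad U_2=\tfrac12\Delta+q\zeta,
 \qquad\zeta=\bigl(\alpha-\kappa(\tau-b)\bigr)z+\beta z'.
\]
Both $U_1$ and $U_2$ are admissible, since $\omega^a$ is affine and
$q\zeta$ is cubic in $\tau$. Equations \eqref{eq:expand} and
\eqref{eq:spiral} give
\begin{equation}\label{eq:remainder}
 h-h^a-\|U_1\|^2-\|U_2\|^2=\kappa q^2(1+p_1),
 \qquad p_1=\frac{p-\|\zeta\|^2}{\kappa}.
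\end{equation}
The polynomial $p_1$ has degree at most $D$ and is $O(\kappa)$.

\emph{Absorbing the remainder.}
For $0\le j\le D$, let $H_j$ be the quotient of $\tau^{j+2}$ by $q$, and
put $H=(H_0,\ldots,H_D)$. Each $qH_j$ differs from $\tau^{j+2}$ by an
affine function, so $qH$ is admissible. The polynomial $H_j$ is monic of
degree $j$ and is $O(1)$. Hence every $O(x)$ polynomial of degree at most
$2D$ equals $\ip H{\xi+\tau^D\xi'}$ for some vectors $\xi,\xi'$ of norm
$O(x)$. Choose these vectors so that
\[
 2\sqrt\kappa\,\ip H{\xi+\tau^D\xi'}=p_1-\kappa\|H\|^2.
\]
They have norm $O(\sqrt\kappa)$, so $\|\xi\|^2+\|\xi'\|^2\le1/2$. The
function
\[
 U_3=\sqrt\kappa\,q\,(\sqrt\kappa H+\xi+\tau^D\xi')
\]
is admissible, with squared norm
$\kappa q^2(p_1+\|\xi+\tau^D\xi'\|^2)$. Subtracting this from
\eqref{eq:remainder} leaves
\[
 \kappa q^2\Bigl(\tfrac12(1+\tau^{2D})-\|\xi+\tau^D\xi'\|^2
 +\tfrac12(1-\tau^{2D})\Bigr).
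\]
This is a positive semidefinite quadratic form in $q$, $q\tau^D$ and
$q\sqrt{1-\tau^{2D}}$. These three functions lie in the span of
\eqref{eq:twelve}. The last expression is therefore the squared norm of a
fourth admissible function.
\end{proof}

It is essential below that $\kappa$ does not depend on the grid spacing.

\subsection{Fitting the polygons to the corners}
\begin{lemma}\label{lem:fit}
Let $V$ be a finite set of corners of a $k$-system with $d$ parameters.
After an invertible linear change of the parameters, there are a grid
$\Gamma$, polynomials $h_1,\ldots,h_d$ good for $\Gamma$, and real numbers
$s_{v,i}$ with the following properties.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.5em]
\item For all $v$ and $i$, the function $\tau\mapsto\tau t_{v,i}-s_{v,i}$
is a chord of $h_i$.
\item For every $\tau\in\Gamma^d$, the function
\[
 S_\tau(w)=\sum_{i=1}^d\bigl(h_i(\tau_i)-\tau_it_{w,i}+s_{w,i}\bigr)
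\]
is certified.
\end{enumerate}
\end{lemma}
\begin{proof}
Subtract a linear function of $t$ from $f$ so that one of the $c_v$ is
zero. With $C_v$ as in Lemma~\ref{lem:certificate}, put
\[
 F(\tau)=\max_{v\in V}\ \max_{c\in C_v}\bigl(f_v+\ip c{\tau-t_v}\bigr).
\]
This continuous function tends to infinity with $\|\tau\|$, because one
of the $C_v$ is a neighborhood of zero. Its definition does not depend on
linear coordinates.

\emph{Choosing coordinates.}
Given coordinates, call a point \emph{mixed} if it equals
$(t_{v_1,1},\ldots,t_{v_d,d})$ for corners $v_1,\ldots,v_d$ that are not
all equal. We arrange that every coordinate separates the $t_v$, and that
\begin{equation}\label{eq:mixed}
 F(\tau)>\max_vf_v\qquad\text{at every mixed point }\tau.
\end{equation}
Start with coordinates $x_1,\ldots,x_d$ in which $x_1$ separates the
$t_v$. Use $\tau_1=x_1$ and $\tau_i=x_1+\theta x_i$ for $i\ge2$, with
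$\theta>0$ small. Each $\tau_i$ then separates the $t_v$. At a mixed point
some $v_i$ differs from $v_1$, and there
$x_i=(\tau_i-\tau_1)/\theta$ has order $1/\theta$. This gives
\eqref{eq:mixed} for small $\theta$. A common rescaling puts every $t_v$
in $(-1,1)^d$. Fix these coordinates, and fix $\rho>0$ such that each
$C_v$ contains the ball of radius $2\rho$ about $c_v$.

\emph{A separable minorant.}
By Hermite interpolation, choose univariate polynomials $\psi_i^0$ with
\[
 \psi_i^0(t_{v,i})=f_v/d,\qquad(\psi_i^0)'(t_{v,i})=c_{v,i}
 \qquad(v\in V),
\]
and put $\Psi^0(\tau)=\sum_i\psi_i^0(\tau_i)$. Since
$F(\tau)\ge f_v+\ip{c_v}{\tau-t_v}+2\rho\|\tau-t_v\|$, we have $\Psi^0<F$
on a punctured neighborhood of each $t_v$. By \eqref{eq:mixed}, the same
inequality holds near every mixed point. Subtract a large multiple of
$\prod_v(\tau_i-t_{v,i})^2$ from each $\psi_i^0$. This preserves the
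interpolation conditions. The sum of these products vanishes only at the
$t_v$ and the mixed points, so compactness now gives
\begin{equation}\label{eq:minorant}
 \Psi^0<F\qquad\text{on }[-1,1]^d\setminus\{t_v:v\in V\}.
\end{equation}
Fix $\delta>0$ such that $\|\nabla\Psi^0-c_v\|\le\rho/4$ on the ball of
radius $\delta$ about each $t_v$.

\emph{Passing to a grid.}
Let $\eps>0$ be small, and let $\Gamma$ have spacing $\eta=\eps^2$. Round
the coordinates of $t_v+\eps c_v$ down to obtain $a_v\in\Gamma^d$, and put
\[
 c_v'=(a_v-t_v)/\eps.
\]
Then $a_v\to t_v$ and $c_v'\to c_v$ as $\eps\to0$. Add to $\psi_i^0$ a
polynomial of degree less than $2|V|$ so that the sum $\psi_i$ satisfies
\begin{equation}\label{eq:interpolate}
 \psi_i(\tau)=\frac{f_v}d+\frac{(\tau-t_{v,i})^2}{2\eps}
 \qquad\text{for }\tau\in\{a_{v,i},\,a_{v,i}+\eta\},\ v\in V.
\end{equation}
The prescribed value at $a_{v,i}$ tends to $f_v/d$. The prescribed divided
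difference is $c'_{v,i}+\eps/2$, which tends to $c_{v,i}$. The linear map
recording these values and divided differences tends to the invertible
Hermite interpolation map. Hence $\psi_i\to\psi_i^0$ coefficientwise, with
bounded degree.

Put $\Psi(\tau)=\sum_i\psi_i(\tau_i)$ and
\[
 h_i(\tau)=\frac{\tau^2}2-\eps\psi_i(\tau),\qquad
 s_{v,i}=\frac{t_{v,i}^2}2+\frac{\eps f_v}d.
\]
For small $\eps$, Lemma~\ref{lem:parabola} applies to $2h_i$, so $h_i$ is
good for $\Gamma$. Equation \eqref{eq:interpolate} is property (i).

\emph{The certificates.}
For any $v\in V$ and $c\in C_v$, expansion gives
\begin{equation}\label{eq:split}
 S_\tau(w)=\tfrac12\|t_w-\tau+\eps c\|^2
 +\eps\bigl(f_w-f_v-\ip c{t_w-t_v}\bigr)+\eps E,
\end{equation}
where
\[
 E=f_v+\ip c{\tau-t_v}-\tfrac\eps2\|c\|^2-\Psi(\tau)
\]
does not depend on $w$. The first two terms of \eqref{eq:split} are
certified. For each $\tau\in\Gamma^d$, it remains to find $v$ and $c$ with
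$E\ge0$.

If $\|\tau-t_v\|\ge\delta$ for every $v$, take $v$ and $c$ attaining
$F(\tau)$. On this compact part of the cube, $F-\Psi^0$ has a positive
lower bound by \eqref{eq:minorant}. Thus $E>0$ for small $\eps$, uniformly
in $\tau$.

Otherwise take $v$ with $\|\tau-t_v\|<\delta$, and put $\xi=\tau-a_v$. For
small $\eps$, every $c=c_v'+e$ with $\|e\|\le\rho$ belongs to $C_v$. If
$\|\xi\|\le\eps\rho$, take $e=\xi/\eps$. The first two terms of
\eqref{eq:split} then vanish at $w=v$, so $\eps E=S_\tau(v)$. This is
nonnegative by (i) and \eqref{eq:good}.

If $\|\xi\|>\eps\rho$, take $e=\rho\xi/\|\xi\|$. Equation
\eqref{eq:interpolate} gives $\Psi(a_v)=f_v+\frac\eps2\|c_v'\|^2$, and
hence
\[
 E=\ip e\xi-\tfrac\eps2\|e\|^2
 -\bigl(\Psi(\tau)-\Psi(a_v)-\ip{c_v'}\xi\bigr).
\]
For small $\eps$, the ball of radius $\delta$ about $t_v$ contains $a_v$,
and $\|\nabla\Psi-c_v'\|\le\rho/2$ on that ball. Therefore
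$E\ge\rho\|\xi\|-\eps\rho^2/2-\rho\|\xi\|/2>0$.
\end{proof}

\subsection{Assembling the factorization}
\begin{proof}[Proof of Theorem~\ref{thm:completion}]
Apply Lemma~\ref{lem:fit}, and pad with zeros so that one value of $m$
serves all the $h_i$ in \eqref{eq:good}.

\emph{The polytope.}
Define convex piecewise linear functions
\[
 \phi_i(x)=\max_{\tau\in\Gamma}\bigl(\tau x-h_i(\tau)\bigr).
\]
By strict convexity of $h_i$, the breakpoints of $\phi_i$ are the slopes
of the chords of $h_i$. If $x$ is the slope of $h_i^a$, then
\begin{equation}\label{eq:breakpoint}
 h_i^a(\tau)=\tau x-\phi_i(x).
\end{equation}
Let $J_i$ be the interval between the first and last breakpoints, and put
\[
 P=\Bigl\{(x,s)\in\R^{\nu\times d}\times\R:\
 x_{li}\in J_i,\quad\sum_{l,i}\phi_i(x_{li})\le s\le s^*\Bigr\},
\]
where $s^*$ exceeds the maximum of the sum on the box. This is a
full-dimensional polytope. It is described by the \emph{lower
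inequalities}
\begin{equation}\label{eq:lower}
 \ell_\tau(x,s)=s+\sum_{l,i}\bigl(h_i(\tau_{li})-\tau_{li}x_{li}\bigr)\ge0,
 \qquad\tau\in\Gamma^{\nu\times d},
\end{equation}
and $2d\nu+1$ \emph{bounding inequalities}, namely $x_{li}\in J_i$ and
$s\le s^*$. We factor the slacks of all these inequalities, which include
the facet slacks.

At a vertex of $P$, every $x_{li}$ is a breakpoint. Otherwise $x_{li}$
could be moved in both directions inside $P$, with $s$ either fixed or
changing affinely. Conversely, if every $x_{li}$ is a breakpoint and
$s=\sum\phi_i(x_{li})$, then $(x,s)$ is a vertex: it is the unique
minimizer of $s-\ip\sigma x$ when each $\sigma_{li}$ lies strictly between
the two slopes of $\phi_i$ at $x_{li}$. By Lemma~\ref{lem:fit}(i) and
\eqref{eq:breakpoint}, each $(v_1,\ldots,v_\nu)\in V^\nu$ thus gives a
vertex
\[
 x_{li}=t_{v_l,i},\qquad s=\sum_{l,i}s_{v_l,i}.
\]
Call these vertices \emph{marked}. They are distinct by
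Lemma~\ref{lem:certificate}.

\emph{The factors.}
Every vertex factor will be $GG^\T$, where $G$ has three blocks of rows.
The factor of a lower inequality will be $A'_\tau\oplus A''_\tau\oplus0$.

The first block has $k+(n+d)\nu$ rows and is zero at unmarked vertices. At
a marked vertex it consists of $I_k$, followed by the non-anchor rows of
$G_{v_1},\ldots,G_{v_\nu}$. The slack \eqref{eq:lower} at this vertex is
$\sum_lS_{\tau_l}(v_l)$, where $\tau_l$ is row $l$ of $\tau$. Place the
certificate of $S_{\tau_l}$ on the anchor rows and the rows of copy $l$,
and let $A'_\tau$ be the sum over $l$.

The second block has $m+12d\nu+1$ rows and is zero at marked vertices. At
an unmarked vertex, let $Z_{li}$ be the matrix in \eqref{eq:good} for the
chord of $h_i$ with slope $x_{li}$. Let $y_{li}$ and $u_{li}$ be the
vectors in \eqref{eq:good} for $h_i$ at $\tau_{li}$. By
\eqref{eq:breakpoint},
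\begin{equation}\label{eq:unmarked}
 \ell_\tau(x,s)=\gamma+\sum_{l,i}\|y_{li}-Z_{li}u_{li}\|^2,
 \qquad\gamma=s-\sum_{l,i}\phi_i(x_{li})\ge0.
\end{equation}
Take the second block of $G$ to be
\[
 \begin{pmatrix}
 I_m&Z_{11}&\cdots&Z_{\nu d}&0\\
 0&0&\cdots&0&\sqrt\gamma
 \end{pmatrix}^{\!\T}.
\]
Let $a_{li}$ have entries $y_{li}$ on the first $m$ rows of this block,
entries $-u_{li}$ on the twelve rows of $Z_{li}^\T$, and zeros elsewhere.
Let $A''_\tau$ be $\sum a_{li}a_{li}^\T$ plus a one in the last diagonal
position. Its pairing with the vertex factor is \eqref{eq:unmarked}. The
first $m$ rows serve all $d\nu$ polygons at once.

The third block has one row for each bounding inequality $\ell_j\ge0$. At
every vertex this row is $(\sqrt{\ell_j(x,s)},0,\ldots,0)$. The factor of
$\ell_j$ has a single nonzero entry, a one in the corresponding diagonal
position.

These matrices factor all the slacks. Their order is
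$(n+15d)\nu+k+m+2$. At a marked vertex $G$ has $k$ columns, so its factor
has rank at most $k$.

\emph{Isolation.}
Suppose the corners are isolated complex zeros of $g$. A homogeneous
linear equation satisfied by all vertex factors holds on $W_\C$. In
particular, the anchor block of every matrix in $W_\C$ is a multiple of
$I_k$. Let $B\in W_\C$ have rank at most $k$ and be close to a marked
factor, and scale it so that this block is $I_k$. Its Schur complement
vanishes, so $B=B(X)$ for a complex matrix $X$ with $k$ columns. We show
that $X$ is locally unique.

In the first block, write $Y_l$ for the first $n$ rows of copy $l$. The
equations $g(Y_l)=0$, and the equations stating that the other $d$ rows
are $(t_i(Y_l),0,\ldots,0)$, are $k$-quadratic. They are therefore
homogeneous linear equations on the first diagonal block of $B$. They hold
at marked factors, and trivially at unmarked ones, so they hold for $X$.
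By the isolation hypothesis they determine its first block locally.

Every vertex factor has zeros between the anchor rows and the second
block, so the second block of $X$ is zero. Likewise, only the first column
of its third block can be nonzero. Finally, the functions $\ell_\tau$ span
all affine functions of $(x,s)$, because the $h_i$ are strictly convex and
$|\Gamma|\ge3$. Each diagonal entry of $B$ in the third block is thus a
fixed linear combination of entries in the first two blocks. This
determines the remaining entries of $X$ up to sign, and hence locally.
\end{proof}

\section{Applications}\label{sec:applications}
Theorem~\ref{thm:completion} and monotonicity in $r$ give
\begin{equation}\label{eq:rate}
 \liminf_{r\to\infty}N_k(r)^{1/r}\ge N^{1/(n+15d)}
\end{equation}
for every $k$-system with $n$ rows, $d$ parameters and $N$ corners. The
same holds for $I_k(r)$ when the corners are isolated complex zeros. We
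make the term $15d$ negligible by building long chains in which $d$ stays
fixed. Affine functions on $\R^p$ are \emph{in general position} if any
$p$ of them have a unique common zero and no $p+1$ have a common zero.

\subsection{The B\'ezout rate at every rank}
A zero of a square system is \emph{nonsingular} if the Jacobian is
invertible there.

\begin{lemma}\label{lem:bilinear}
Let $T>k$, $b\ge1$ and $n=(2T+1)b$. There are $nk$ many $k$-quadratics on
$\R^{n\times k}$ with at least $\binom{2b}b^{k(T-k)}$ nonsingular real
common zeros.
\end{lemma}
\begin{proof}
Divide $Y$ into blocks $Y_a\in\R^{b\times k}$, for $-T\le a\le T$. For
$\theta>0$, write column $\alpha$ of $Y_a$ as
$\theta^{(a-\alpha)^2}y_{a,\alpha}$. For $1\le\alpha\le k$,
$1\le j\le T-k$ and $u\in\R^b$, the function
\[
 \theta^{-2j^2}\ip{u^\T Y_{\alpha+j}}{u^\T Y_{\alpha-j}}
 =\sum_{\gamma=1}^k\theta^{2(\alpha-\gamma)^2}
 (u^\T y_{\alpha+j,\gamma})(u^\T y_{\alpha-j,\gamma})
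\]
is a $k$-quadratic. In the coordinates $y$, it tends to its term
$\gamma=\alpha$ as $\theta\to0$. Affine functions of the $y_{a,\alpha}$
are $k$-quadratics as well.

Take affine functions $\ell_1,\ldots,\ell_{2b}$ in general position on
$\R^b$. Consider the equations
\[
 \ell_s(y_{\alpha+j,\alpha})\,\ell_s(y_{\alpha-j,\alpha})=0
 \qquad(1\le s\le2b,\ 1\le\alpha\le k,\ 1\le j\le T-k),
\]
and set every unused vector $y_{a,\alpha}$ equal to zero. Different pairs
$(\alpha,j)$ use disjoint variables, so this system is square. For each
pair, choose $b$ of the $\ell_s$ to vanish on the first vector and the
other $b$ to vanish on the second. By general position, these choices give
$\binom{2b}b^{k(T-k)}$ distinct nonsingular real zeros. The system is a
coefficientwise limit of systems of $k$-quadratics, and nonsingular real
zeros persist for small $\theta$.
\end{proof}

\begin{lemma}\label{lem:regular-chain}
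Suppose a map $g_0:\R^{n\times k}\to\R^{nk}$ with $k$-quadratic
coordinates has $Q$ nonsingular real zeros. For every $j\ge1$, there is a
$k$-system with $jn$ rows and $nk$ parameters whose equations form a square
system and have $Q^j$ nonsingular zeros that are corners.
\end{lemma}
\begin{proof}
For $j=1$, take $g=g_0$, $t=Y$ and $f=\|Y\|^2$. Given a system
$(f',g',t')$ in variables $Y'$, adjoin $Y\in\R^{n\times k}$ and put
\[
 g=\bigl(g_0(Y)-\delta t'(Y'),\ g'(Y')\bigr),\qquad
 t=Y,\qquad f=f'(Y')+\Lambda\|Y\|^2.
\]
For small $\delta>0$, each of the finitely many old corners extends to $Q$
nonsingular real zeros of $g$. Nonsingularity implies (C1). Let
$\mathcal L'$ and $c'$ be the data in (C2) for the old corner. Keep its
multipliers, and give the new equations the multipliers $c'/\delta$. The
new Lagrangian is
\[
 \mathcal L'(Y')+\Lambda\|Y\|^2+\delta^{-1}\ip{c'}{g_0(Y)}-\ip cY.
\]
One large $\Lambda$ makes all these functions strictly convex. A suitable
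$c$ then puts the critical point at the chosen zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:isolated}]
Take $n$ and $Q=\binom{2b}b^{k(T-k)}$ from Lemma~\ref{lem:bilinear}.
Nonsingular zeros are isolated over $\C$. Lemma~\ref{lem:regular-chain}
and \eqref{eq:rate}, with $j\to\infty$, therefore give
\[
 \liminf_{r\to\infty}I_k(r)^{1/r}\ge Q^{1/n}
 =\binom{2b}b^{k(T-k)/((2T+1)b)}.
\]
The right side tends to $2^k$ as $b,T\to\infty$.
Proposition~\ref{prop:bezout} gives the matching upper bound.
\end{proof}

\subsection{Branch points at rank one}
To exceed the B\'ezout rate we need corners with tangent directions along
which the parameters are stationary. The model is the conic
$x^2=L(L+1)$. The function $xL$ distinguishes the two signs of $x$, yet
both $L$ and $xL$ are stationary on the conic at the branch point
$x=L=0$. We use $K$ such conics over a space of dimension $p$. A corner
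chooses which $p$ of them are at this branch point.

\begin{lemma}\label{lem:branch}
Let $1\le p<K$. Suppose a $1$-system has $n$ variables, $K$ parameters that
are linear functions, and a set of $N$ corners. Then there is a $1$-system
with $n+2K$ variables, $K$ linear parameters, and at least
\[
 \binom Kp4^{K-p}N
\]
corners.
\end{lemma}
\begin{proof}
Write $(f',g',t')$ for the given system and $X$ for its variables. Adding a
large multiple of $\sum_it_i'$ to $f'$, we may assume that the vector $c'$
in (C2) has positive coordinates at each of the $N$ corners.

\emph{The equations.}
Choose affine functions $\ell_1,\ldots,\ell_K$ in general position on
$\R^p$. For $I\subseteq[K]$ with $|I|=p$, let $y_I$ be the common zero of
the $\ell_i$, $i\in I$. Scale the functions so that $|\ell_i(y_I)|\ge2$
whenever $i\notin I$. Let $\Xi$ be a $(K-p)\times K$ matrix with all
maximal minors nonzero. Adjoin variables $x\in\R^K$, $y\in\R^p$ and
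$z\in\R^{K-p}$, and put
\[
 L_i=\ell_i(y)+\delta t_i'(X),\qquad M_i=\ell_i(y)+1-3\delta t_i'(X).
\]
Keep the equations $g'=0$, and add
\begin{equation}\label{eq:link}
 x_i^2-L_iM_i=0\quad(1\le i\le K),\qquad
 z_j^2-R-\sum_i\Xi_{ji}\,x_iL_i=0\quad(1\le j\le K-p).
\end{equation}
These equations are quadratic because $t'$ is linear. The new parameters
and objective are
\[
 t=(y,z),\qquad f=\delta f'+\Lambda\|t\|^2.
\]
We choose $R$ large, then $\delta>0$ small, then $\Lambda$ large. Each
choice must satisfy only finitely many conditions.

\emph{Counting the zeros.}
Fix an old corner and a set $I$. Define $y$ by $L_i=0$ for $i\in I$, and
set $x_i=0$ for these indices. As $\delta\to0$, we have $y\to y_I$. For
$i\notin I$, the product $L_iM_i$ therefore tends to
$\ell_i(y_I)(\ell_i(y_I)+1)\ge2$, and $x_i$ has two nonzero real values.
The numbers $x_iL_i$ have finite limits, so for large $R$ each $z_j$ also
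has two nonzero real values. This gives $\binom Kp4^{K-p}$ distinct zeros
over each old corner. We fix one of them and show that it is a corner.
Note that $M_i-L_i=1-4\delta t_i'$ tends to one.

\emph{The parameters are stationary.}
Let $\mathcal S$ be the span of the differentials of all the equations at
this zero. It contains each $\dd t_i'$ by (C1) for the old system. For
$i\in I$, the first equation in \eqref{eq:link} has differential
$-M_i\,\dd L_i$ with $M_i\ne0$. Thus $\mathcal S$ contains $\dd\ell_i$ for
$i\in I$, and hence all the $\dd y_a$, $\dd L_i$ and $\dd M_i$. For
$i\notin I$ it then contains $\dd x_i$, because $x_i\ne0$. The differential
\[
 \dd(x_iL_i)=L_i\,\dd x_i+x_i\,\dd L_i
\]
consequently lies in $\mathcal S$ for $i\notin I$, and it is zero for
$i\in I$. The second group of equations now puts each $\dd z_j$ in
$\mathcal S$. This proves (C1).

\emph{The multipliers.}
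Let $\mathcal L'$ be the old Lagrangian. Multiply the old multipliers by
$\delta$, and give \eqref{eq:link} the multipliers $\lambda_i$ and
$\mu_j$. With $\sigma=\Xi^\T\mu$, the new Lagrangian is
\[
 \mathcal L=\delta\mathcal L'+\delta\ip{c'}{t'}
 +\sum_i\bigl(\lambda_i(x_i^2-L_iM_i)-\sigma_ix_iL_i\bigr)
 +\sum_j\mu_j(z_j^2-R)+\Lambda\|t\|^2-\ip ct.
\]
Its derivatives in $x$ and $X$ vanish at our zero provided that, for every
$i$,
\begin{equation}\label{eq:stationary}
 2\lambda_ix_i=\sigma_iL_i,\qquad
 c_i'=\lambda_i(M_i-3L_i)+\sigma_ix_i.
\end{equation}
For $i\in I$, both equations hold with $\lambda_i=c_i'/M_i$, whatever the
value of $\sigma_i$. For $i\notin I$, set
\[
 \lambda_i=\frac{c_i'}{3(M_i-L_i)},\qquad
 \sigma_i=\frac{2\lambda_ix_i}{L_i}.
\]
Then $\sigma_ix_i=2\lambda_iM_i$, and \eqref{eq:stationary} follows. The
minor of $\Xi$ on the columns outside $I$ is nonzero, so a unique $\mu$
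produces these $K-p$ values $\sigma_i$. As $\delta\to0$, every $\lambda_i$
has a positive limit, while $\mu$ and $\sigma$ stay bounded.

\emph{Strict convexity.}
Let $Q'$ be the positive definite quadratic part of $\mathcal L'$. On the
subspace $y=z=0$, the quadratic part of $\mathcal L$ is
\[
 \delta Q'(X)+\sum_i\lambda_i
 \Bigl(x_i-\frac{\delta\sigma_i}{2\lambda_i}t_i'(X)\Bigr)^2
 +\delta^2\sum_i\Bigl(3\lambda_i-\frac{\sigma_i^2}{4\lambda_i}\Bigr)t_i'(X)^2.
\]
This is positive definite for small $\delta$. By a Schur complement, a
large $\Lambda$ makes $\mathcal L$ strictly convex in all the variables.
Finally, choose $c$ to cancel the derivatives in $y$ and $z$. This proves
(C2).
\end{proof}

The coefficient $-3$ in $M_i$ makes $\lambda_i$ positive for both signs of
$L_i$. Already $K=5$ and $p=1$ multiply the number of corners by $1280$
with ten new variables, whereas the B\'ezout factor is $1024$.

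\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bound for general $k$ follows from Theorem~\ref{thm:isolated}. For
$k=1$, start from the system on $\R^K$ with $g=t=X$ and $f=\|X\|^2$. The
origin is a corner. Apply Lemma~\ref{lem:branch} $j$ times and let
$j\to\infty$ in \eqref{eq:rate}. This gives
\[
 \liminf_{r\to\infty}N_1(r)^{1/r}
 \ge\left(\binom Kp4^{K-p}\right)^{1/(2K)}.
\]
For $K=5p$, the number $\binom Kp4^{K-p}$ is the largest term in the
binomial expansion of $(1+4)^K$, so it is at least $5^K/(K+1)$. Letting
$p\to\infty$ gives the lower limit $\sqrt5$.
\end{proof}

\section{Open problems}\label{sec:open}
Stacking Gram factors for a product of two polytopes gives
$N_k(r+r')\ge N_k(r)N_k(r')$. Hence $\beta_k=\lim_rN_k(r)^{1/r}$ exists,
and we now know that
\[
 \sqrt5\le\beta_1\le3,\qquad2^k\le\beta_k\le3^k.
\]
\begin{enumerate}[label=\textbf{Q\arabic*.},leftmargin=2.5em,itemsep=5pt]
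\item \emph{Rank one.} Determine $\beta_1$. Is it less than three?
\item \emph{Higher ranks.} Is $\beta_k>2^k$ for some $k\ge2$? Does
$\beta_k^{1/k}$ tend to two?
\item \emph{All factors of rank one.} Is there $c>0$ such that, for
arbitrarily large $r$, some polytope with at least $(2+c)^r$ vertices has
a size-$r$ factorization whose vertex factors all have rank one?
\item \emph{Polygons.} The dimension of our examples grows with $r$. Does
the rank-one base exceed two for polygons?
\end{enumerate}

\subsection{Scope of the counting method}
The proof of \eqref{eq:upper} in \cite{Bhardwaj} uses the facet factors
and the vertex factors being counted. It never uses the existence of
factors at the other vertices. Without that requirement no completion is
needed, and the variables $z$ in Lemma~\ref{lem:branch} can be dropped.

\begin{proposition}\label{prop:partial}
For large $r$, there is a polytope with PSD matrices $A_i$ of order $r$ at
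all its facets, and rank-one PSD matrices $B_v$ at
$(1+\sqrt2)^{r-o(r)}$ of its vertices, such that
$\tr(A_iB_v)$ is the slack of $v$ at facet $i$ for all these vertices.
\end{proposition}
\begin{proof}
Take $\ell_1,\ldots,\ell_K$ on $\R^p$ as in Lemma~\ref{lem:branch}, and
consider the $1$-system
\[
 g_i=x_i^2-\ell_i(y)(\ell_i(y)+1),\qquad
 t=\bigl(y,\,x_1\ell_1(y),\ldots,x_K\ell_K(y)\bigr),\qquad
 f=\Lambda\|y\|^2.
\]
It has $\binom Kp2^{K-p}$ real zeros over the points $y_I$. They satisfy
(C1) by the argument in that lemma. For (C2), take all multipliers equal to
one. In $c$, give $x_i\ell_i(y)$ the coefficient $2x_i/\ell_i(y_I)$ for
$i\notin I$, and zero for $i\in I$. A large $\Lambda$ gives strict
convexity, and the coefficients of $y$ cancel the remaining derivatives.

Put $d=K+p$. For each corner, choose $d+1$ affinely independent points
$c\in C_v$. After subtracting a linear function of $t$ from $f$, one of
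these simplices has the origin in its interior. The inequalities
$s\ge f_v+\ip c{\tau-t_v}$, together with $s\le s^*$ for a large $s^*$,
then define a polytope in the variables $(\tau,s)\in\R^{d+1}$. Every
$(t_v,f_v)$ is a vertex of it. Lemma~\ref{lem:certificate} factors the
slacks at these vertices in order $d+1$, apart from the last inequality,
which takes one more row.

Thus $r=d+2$. The sums $a_d=\sum_p\binom{d-p}p2^{d-2p}$ satisfy
$a_d=2a_{d-1}+a_{d-2}$, so their largest terms are
$(1+\sqrt2)^{d-o(d)}$.
\end{proof}

Any proof that $\beta_1<1+\sqrt2$ must therefore use the factors of the
vertices that it does not count.

\end{document}
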